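\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Short Proof of the Kullback--Leibler Risk Bounds for
Joint Mean--Covariance Estimation under the Horseshoe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In multivariate regression, horseshoe priors can shrink the
coefficients and the error precision matrix at the same time. Li, Datta,
Craig and Bhadra stated Kullback--Leibler risk bounds for this prior and for
priors with bounded density. We give a short, self-contained proof. Three
trace bounds place a box inside the information neighborhood, and one estimate
for Cauchy variables gives the horseshoe mass of the box. No expansion of a
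determinant and no bound on the horseshoe density near its pole is needed. The
horseshoe bound comes out stronger than the original, because the terms that
count zero entries disappear. The printed hypotheses need some corrections,
which we state and justify by counterexamples.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Regressions with many predictors and many correlated responses have two large
unknown matrices, the coefficients and the error precision, and both are often
sparse. \citet{li2019joint} place the horseshoe prior \citep{carvalho2010} on
the first and the graphical horseshoe prior \citep{li2019ghs} on the second,
and call the combination HS-GHS. Their main theoretical result, Theorem~4.2,
bounds the Kullback--Leibler risk through the prior mass of an information
neighborhood of the truth. It estimates this mass for priors with bounded
density and for HS-GHS.

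How much must one know about the horseshoe to prove such a theorem? The
original argument integrates the logarithmic pole of its marginal density, one
coordinate at a time. This can be avoided. Given its global scale and the size
of its normal factor, a horseshoe variable is Cauchy. When the global scale is
small, a union bound then handles all the zero coordinates together. The shape
of the neighborhood is equally easy to control: after standardization, the
divergence is locally comparable to a squared Euclidean norm.

In this article we prove both parts of the theorem in this way, with constants
that are uniform in the dimensions. The original statement leaves its constants
unspecified, and it is false if its hypotheses are taken literally, chiefly
because two of them involve signed sums in which large entries can cancel. We
list every point at which our statement differs from it.

Section~\ref{sec:related} sets up the problem and reviews earlier arguments.
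Section~\ref{sec:priors} defines the priors, and Section~\ref{sec:KL} states
and discusses the theorem. The whole proof is in Appendix~\ref{app:proof}.
Appendix~\ref{app:examples}, which the proof does not use, contains the
counterexamples.

\section{Problem Formulation and Related Works on Horseshoe Prior Mass}
\label{sec:related}

Let $X$ be a fixed $n\times p$ matrix with rows $X_i$. Under the parameter
$\theta=(B,\Omega)\in\mathbb{R}^{p\times q}\times\mathcal{S}_q^+$, where
$\mathcal{S}_q^+$ is the positive definite cone, the observations
$Y_i\sim\mathrm{N}(X_iB,\Omega^{-1})$ are independent, with joint density
$f_\theta$. The true parameter is $\theta_0=(B_0,\Omega_0)$, and
$\Sigma_0=\Omega_0^{-1}$. The entries of $B_0$, $\Omega_0$ and $\Sigma_0$ are
$\beta_{j0}$, $\omega_{kl0}$ and $\sigma_{kl0}$, and the first two matrices
have $|s_B|$ and $|s_\Omega|$ nonzero entries. Write $p^n=f_{\theta_0}$, and
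$m^n=\int f_\theta\,\nu(d\theta)$ for the marginal under a prior $\nu$. With
$D(f\|g)=\int f\log(f/g)$, put
\[
 \kappa(\theta)=D(p^n\|f_\theta),\qquad
 A_\epsilon=\{\theta:\kappa(\theta)<n\epsilon\}.
\]
The problem is to estimate $\nu(A_{1/n})$.

\citet{li2019joint} follow the approach of \citet{carvalho2010} and
\citet{li2019ghs}. They take the covariance part of $\kappa$ from the proof of
Theorem~3.2 of \citet{li2019ghs} and compute the mean part. They then multiply
coordinate-wise masses, obtained by integrating the density bounds of
\citet{carvalho2010}. That argument, as it appears in the arXiv version, also
leaves some work undone. It evaluates $\kappa$ at only one corner of a cube.
The mean part found there has order $n\epsilon^{1/2}$, where $n\epsilon$ is
needed. The dependence created by the global scales is not addressed, and no
set containing $A_{1/n}$ is shown to have small mass. We know of no other proof
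of the theorem.

The closest precursor of our argument is \citet[Lemma~6.1 of the arXiv
version]{chakraborty2020}. They bound the horseshoe mass of a Euclidean ball
around a bounded sparse vector, under growth conditions on the dimension and
the sparsity. The idea of confining the global scale to a short interval near
zero is taken from their proof; \citet{song2017} use a small deterministic
scale to the same end. \citet{chakraborty2020} condition on the local scales
and use Gaussian tail bounds. We condition on the normal factors and use a box,
which reduces the estimate to a few lines. A Cauchy mixture representation of
the related horseshoe-like prior appears in \citet{bhadra2017}.

Writing the Gaussian divergence in terms of eigenvalues, as we do, is standard;
see for example \citet{banerjee2015}. Posterior contraction under graphical
horseshoe priors is studied by \citet{sagar2021} and \citet{ghosh2026}. Both
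assume that the eigenvalues of $\Omega_0$ are bounded away from zero and
infinity, which is not assumed here. No result from any of these papers is used
in our proof.

\section{The Priors}
\label{sec:priors}

A \emph{horseshoe vector} has coordinates $\xi_j=\tau\lambda_jZ_j$, where
$\tau$ and the $\lambda_j$ are standard half-Cauchy, the $Z_j$ are standard
normal, and all are independent. Under the HS-GHS prior, the $pq$ entries of
$B$ and the $q(q-1)/2$ entries above the diagonal of $\Omega$ form two
independent horseshoe vectors. The diagonal entries carry Lebesgue measure, and
the resulting measure is restricted to $\Omega\in\mathcal{S}_q^+$.

The competing priors are element-wise: their density on the parameter space is
a product of one factor for each free entry of $(B,\Omega)$, and the factors
for $B$ integrate to one. Call such a prior \emph{$L$-regular} if every factor
is at most $L$ everywhere, and at least $1/L$ within distance $1/L$ of the true
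value. Factors that are continuous, bounded, and positive at the true value
have this property for some $L$.

\section{Kullback--Leibler Risk Bounds}
\label{sec:KL}

Prior mass controls risk through the following inequality of
\citet{barron1988}. Its proof is recalled in Appendix~\ref{app:proof}.

\begin{lemma}
\label{lm:barron}
If $0<\nu(A_\epsilon)<\infty$, then
$\frac1nD(p^n\|m^n)\le\epsilon-\frac1n\log\nu(A_\epsilon)$.
\end{lemma}

To state the theorem of \citet{li2019joint} in precise form, put
\[
 a=n^{1/4}pq^{1/2},\qquad b=n^{1/2}q,\qquad
 M=\frac1q\sum_{k,l}\sigma_{kl0}.
\]

\begin{theorem}
\label{thm:bound}
Let $L\ge2$, and suppose that
\begin{equation}
\label{eq:hyp}
 \tr(X'X)\le Lnp^2,\qquad \tr\Omega_0\le Lq,\qquad M\le L.
\end{equation}
Assume also the cube condition: every symmetric matrix whose entries differ
from those of $\Omega_0$ by less than $2/(Mb)$ is positive definite. Then both
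priors below satisfy
\[
 \frac1nD(p^n\|m^n)\le\frac1n-\frac1n\log\nu(A_{1/n})\qquad\text{for all }n.
\]
Moreover, there are positive constants $C$ and $n_0$, depending only on $L$,
such that the following hold whenever $nq>1$.

\smallskip\noindent
(1) If $\nu$ is $L$-regular, then
\begin{equation}
\label{eq:lower}
 \log\nu(A_{1/n})\ge C\Big(pq\log\frac1a+q^2\log\frac1b\Big).
\end{equation}
If also $n\ge n_0$ and $X'X\succeq(n/L)I_p$, then
\begin{equation}
\label{eq:upper}
 \log\nu(A_{1/n})\le\frac14\Big(pq\log\frac1a+q^2\log\frac1b\Big).
\end{equation}
Without the lower bound on $X'X$, \eqref{eq:upper} holds with $1/(8p^2)$ in
place of $1/4$.

\smallskip\noindent
(2) If $\nu$ is the HS-GHS prior and $\max_j|\beta_{j0}|\le La^2$, then
\begin{equation}
\label{eq:strong}
 \log\nu(A_{1/n})\ge C(|s_B|+1)\log\frac1a+C|s_\Omega|\log\frac1b.
\end{equation}
In particular, with $C_1=C_2=C_3=C_4=2C$,
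\begin{equation}
\label{eq:original}
\begin{split}
 \log\nu(A_{1/n})>{}&C_1(pq-|s_B|)\log\frac{\log a}{a}+C_2|s_B|\log\frac1a\\
 &+C_3(q^2-|s_\Omega|)\log\frac{\log b}{b}+C_4|s_\Omega|\log\frac1b.
\end{split}
\end{equation}
Here $C_3$ may be replaced by any nonnegative number, and so may $C_1$ if
$B_0\ne0$.
\end{theorem}

Inequalities \eqref{eq:lower} and \eqref{eq:upper} are the two directions of
the order relation written as $\propto$ in the original Part~(1), and
\eqref{eq:original} is the original Part~(2). The case $n=q=1$ is excluded
because $\log\log b$ is then undefined. The cube condition and the bound on $M$
come from the original statement. The hypotheses differ from the printed ones
in four respects, and Appendix~\ref{app:examples} shows that some change is
unavoidable in each.

\begin{enumerate}
\item[(i)] The original assumes
$\sum_i(X_{i1}+\dots+X_{ip})^2\propto np^2$ and
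$\sum_{k,l}\omega_{kl0}\propto q$. If the entries in these sums are taken in
absolute value, the two trace bounds in \eqref{eq:hyp} follow. The trace bounds
also hold whenever the covariates and the diagonal of $\Omega_0$ are bounded.
\item[(ii)] Part~(2) limits the size of $B_0$. The limit allows all bounded
coefficients and some growing ones.
\item[(iii)] Part~(1) requires positivity near the true value. The original
statement says near zero, but its proof uses the true value.
\item[(iv)] The upper bound in Part~(1) requires a nondegenerate design if its
constant is to be independent of $p$. None of the lower bounds, and hence none
of the risk bounds, requires this.
\end{enumerate}

The product form of a regular prior matters only for the last sentence of
Part~(1). The proofs of \eqref{eq:lower} and \eqref{eq:upper} use just the
resulting bounds on the joint density. For fixed $p$ and $q$ they therefore
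cover every bounded density that is continuous and positive at $\theta_0$.

The message of the original theorem is that a zero entry costs less under
HS-GHS than under a bounded prior, by an iterated logarithm. Inequality
\eqref{eq:strong} says more. All the zeros of $B_0$ together cost $O(\log a)$,
and the cost of the zeros of $\Omega_0$ is absorbed by that of its diagonal.

\section{Conclusions}

The risk bounds for HS-GHS follow from a norm comparison and an estimate for
Cauchy variables. Making use of the prior on the global scales both shortens the
argument and improves the result: the risk bound is
$O\{(|s_B|+|s_\Omega|)\log(npq)/n\}$, which can tend to zero when $p$ is much
larger than $n$.

The flat prior on the diagonal is improper, so under HS-GHS the marginal $m^n$
is not a probability density. The mass bound does not depend on this feature.
With half-Cauchy priors on the diagonal, each diagonal interval in Step~3 below
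has mass at least $T_\Omega^{-4}$, and normalizing the truncated prior only
increases $\nu(A_{1/n})$. Thus \eqref{eq:strong} also holds for this proper
prior.

\appendix

\section{Proof of Theorem~\ref{thm:bound}}
\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lm:barron}]
Let $\bar\nu$ be $\nu$ restricted to $A_\epsilon$ and normalized. Since
$m^n\ge\nu(A_\epsilon)\int f_\theta\,d\bar\nu$, Jensen's inequality gives
$D(p^n\|m^n)\le\int\kappa\,d\bar\nu-\log\nu(A_\epsilon)
\le n\epsilon-\log\nu(A_\epsilon)$.
\end{proof}

The next lemma is all that we need to know about the horseshoe.

\begin{lemma}
\label{lm:box}
Let $T\ge2$ and $N\le T$. Let $x\in[-T,T]^N$ have $s$ nonzero coordinates, and
let $\xi$ be a horseshoe vector of length $N$. Then
\[
 \Pr(|\xi_j-x_j|<1/T\text{ for all }j)\ge T^{-10(s+1)}.
\]
\end{lemma}

\begin{proof}
Condition on a value of $\tau$ in $[1/(2T^2),1/T^2]$, an interval of
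probability at least $1/(2\pi T^2)$. The coordinates are now independent. Given
$|Z_j|$, the variable $\xi_j$ has the Cauchy density
$\gamma/\{\pi(\gamma^2+y^2)\}$ with $\gamma=\tau|Z_j|$.

This density is at most $\gamma/(\pi y^2)$, so
$\Pr(|\xi_j|\ge1/T\mid\tau)\le2T\tau\,\mathrm{E}|Z_j|/\pi\le2/(\pi T)$. By a
union bound, the coordinates with $x_j=0$ all fall in their intervals with
probability at least $1-2/\pi>1/3$.

For any other coordinate, $1\le|Z_j|\le2$ with probability more than $1/4$. On
this event $1/(2T^2)\le\gamma\le2/T^2$, and $\gamma^2+y^2\le2T^2$ for
$|y-x_j|<1/T$. The density is therefore at least $1/(4\pi T^4)$ on an interval
of length $2/T$, and the coordinate falls there with probability at least
$1/(8\pi T^5)$. Altogether we obtain $(6\pi T^2)^{-1}(8\pi T^5)^{-s}$, which
suffices because $8\pi<T^5$.
\end{proof}

We now prove the theorem. Write $A=A_{1/n}=\{\kappa<1\}$, let $\|\cdot\|$ be
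the Frobenius norm, and put
\[
 d=q(q+1)/2,\qquad T_B=La^2,\qquad T_\Omega=Lb^2.
\]
If $nq>1$ then $a,b\ge2^{1/4}$, so $\log T_B$ and $\log T_\Omega$ are at most a
constant, depending only on $L$, times $\log a$ and $\log b$ respectively.

\medskip\noindent
\emph{Step 1: The divergence is comparable to a squared norm.} Set
\[
 G=X(B-B_0)\Omega_0^{1/2},\qquad
 H=\Sigma_0^{1/2}(\Omega-\Omega_0)\Sigma_0^{1/2},
\]
and let $\mu_1,\dots,\mu_q$ be the eigenvalues of $H$. With
$g(\mu)=\mu-\log(1+\mu)$, the formula for the divergence between normal laws
reads
\[
 \kappa(\theta)=\frac n2\sum_kg(\mu_k)+\frac12\tr\{G(I+H)G'\}.
\]
Since $g(0)=0$ and $g'(\mu)=\mu/(1+\mu)$, we have $\mu^2/3\le g(\mu)\le\mu^2$
for $|\mu|\le1/2$, and $g(\mu)\ge1/12$ otherwise. Hence, if all
$|\mu_k|\le1/2$,
\begin{equation}
\label{eq:compare}
 \frac n6\|H\|^2+\frac14\|G\|^2\le\kappa(\theta)
 \le\frac n2\|H\|^2+\frac34\|G\|^2.
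\end{equation}

\medskip\noindent
\emph{Step 2: A box inside $A$.} For $v\in\{-1,1\}^q$, the cube condition gives
$\Omega_0\succeq2vv'/(Mb)$. Evaluating both quadratic forms at $\Sigma_0v$
gives $v'\Sigma_0v\le Mb/2$, and averaging over $v$ gives
\begin{equation}
\label{eq:trace}
 \tr\Sigma_0\le Lb/2.
\end{equation}
Let $R$ be the box of pairs $(B,\Omega)$, with $\Omega$ symmetric, such that
$|\beta_j-\beta_{j0}|<1/T_B$ and $|\omega_{kl}-\omega_{kl0}|<1/T_\Omega$ for
all $j,k,l$. The Frobenius norm is submultiplicative, so on $R$,
\[
 \|H\|\le\tr\Sigma_0\cdot\frac q{T_\Omega}\le\frac1{2\sqrt n},\qquad
 \|G\|^2\le\tr(X'X)\cdot\frac{pq}{T_B^2}\cdot\tr\Omega_0\le1.
\]
Thus $\Omega$ is positive definite, and $\kappa\le7/8$ by \eqref{eq:compare}.
So $R\subset A$, and $\nu(A)>0$ for both priors. Also $\nu(A)<\infty$, since
$g(\mu)\to\infty$ as $\mu\to\infty$ and so $\Omega$ is bounded on $A$.
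Lemma~\ref{lm:barron} now gives the risk inequality for all $n$.

\medskip\noindent
\emph{Step 3: The mass of the box.} An $L$-regular prior has
$\nu(R)\ge(LT_B)^{-pq}(LT_\Omega)^{-d}$, which proves \eqref{eq:lower}.

For HS-GHS, apply Lemma~\ref{lm:box} to $B$ with $T=T_B$, and to the entries
above the diagonal of $\Omega$ with $T=T_\Omega$. This is allowed because
$pq\le T_B$, $|\beta_{j0}|\le T_B$, $q^2\le T_\Omega$ and
$|\omega_{kl0}|\le\tr\Omega_0\le T_\Omega$. Each diagonal interval has mass
$2/T_\Omega$, and the restriction to $\mathcal{S}_q^+$ removes nothing from
$R$. If $\Omega_0$ has $s$ nonzero entries above the diagonal, then
$|s_\Omega|=q+2s$, and so
\[
 \nu(R)\ge T_B^{-10(|s_B|+1)}\,T_\Omega^{-10(s+1)-q}
 \ge T_B^{-10(|s_B|+1)}\,T_\Omega^{-11|s_\Omega|}.
\]
This proves \eqref{eq:strong}.

To deduce \eqref{eq:original}, note that
$\log\{(\log x)/x\}<\frac12\log(1/x)<0$ for $x>1$. The terms with $C_1$ and
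$C_3$ can therefore only lower the right side. If $B_0\ne0$, use
$|s_B|+1\le2|s_B|$. If $B_0=0$, the term with $C_1=2C$ is below $C\log(1/a)$.
The inequality is strict because $C_4>C$ and $|s_\Omega|\log b>0$.

\medskip\noindent
\emph{Step 4: The upper bound in Part (1).} Let $n\ge24$. On $A$ we have
$g(\mu_k)<2/n\le1/12$, so \eqref{eq:compare} applies and gives $\|H\|^2<6/n$
and $\|G\|^2<4$. It remains to bound the volumes of two ellipsoids. A ball of
radius $r$ in $\mathbb{R}^m$ has volume at most $(2\pi er^2/m)^{m/2}$, since its
indicator is at most $\exp\{m(1-|x|^2/r^2)/2\}$. By \eqref{eq:hyp},
\eqref{eq:trace} and the arithmetic--geometric mean inequality,
$\det\Omega_0\le L^q$ and $\det\Sigma_0\le(L\sqrt n/2)^q$.

The $d$ free entries of $H$ lie in a ball of radius $(6/n)^{1/2}$, and the map
$H\mapsto\Omega$ has Jacobian $(\det\Omega_0)^{(q+1)/2}\le L^d$. Since
$nd\ge b^2/2$, the possible $\Omega$ fill a volume at most $(15L/b)^d$.

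If $X'X\succeq(n/L)I_p$, then $(B-B_0)\Omega_0^{1/2}$ lies in a ball of radius
$(4L/n)^{1/2}$, and the map back to $B$ has Jacobian $(\det\Sigma_0)^{p/2}$.
The possible $B$ fill a volume at most
$\{4\pi eL^2/(pb)\}^{pq/2}\le(35L^2/a)^{pq/2}$. As the prior density is at most
$L^{pq+d}$,
\[
 \nu(A)\le(35L^4/a)^{pq/2}\,(15L^2/b)^d\le a^{-pq/4}\,b^{-q^2/4}
\]
once $n\ge n_0(L)$. This is \eqref{eq:upper}.

For an arbitrary design, integrate out $B$ to obtain
$\nu(A)\le(15L^2/b)^d\le b^{-q^2/4}$. Since $a\le pb$ and $\log b\ge1$, we have
$\log a\le p\log b$, and hence $pq\log a+q^2\log b\le2p^2q^2\log b$. This gives
the constant $1/(8p^2)$. \qed

\section{Counterexamples to the Literal Statement}
\label{app:examples}

These examples correspond to items (i)--(iv) in Section~\ref{sec:KL}.

\medskip\noindent
\emph{Items (i) and (ii).} Fix $n\ge4$, and consider three families indexed by
$t>0$:
\begin{itemize}
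\item $p=2$, $q=1$, $X_i=(1+t,1-t)$, $B_0=0$, $\Omega_0=1$;
\item $p=1$, $q=2$, $X_i=1$, $B_0=0$, $\Omega_0=I+tvv'$ with $v=(1,-1)'$;
\item $p=q=1$, $X_i=1$, $B_0=t$, $\Omega_0=1$.
\end{itemize}
In each family, $\sum_{k,l}\omega_{kl0}=\sum_{k,l}\sigma_{kl0}=q$,
$\sum_i(\sum_jX_{ij})^2=np^2$, and the cube condition holds. Yet
$\kappa(\theta)\to\infty$ as $t\to\infty$ for almost every $\theta$. By
dominated convergence, $\nu(A_{1/n})\to0$ for every fixed proper prior with a
density. In the first and third families the same is true for HS-GHS, because
$\Omega$ is bounded on $A_{1/n}$ uniformly in $t$. The printed hypotheses alone
therefore give no lower bound on $\nu(A_{1/n})$.

\medskip\noindent
\emph{Item (iii).} In the third family take $t=2$, and give $\beta$ the density
$\max(1-|\beta|,0)$, which is continuous, bounded, and positive near zero. On
its support $\|G\|^2\ge n$, so $\nu(A_{1/n})=0$ for $n\ge24$ by Step~4.

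\medskip\noindent
\emph{Item (iv).} Take $q=1$, $B_0=0$, $\Omega_0=1$ and all $X_{ij}=1$. Give
the coefficients independent standard normal priors and $\Omega$ a standard
exponential prior. By \eqref{eq:compare}, $A_{1/n}$ contains the set where
$|\sum_j\beta_j|\le n^{-1/2}$ and $|\Omega-1|\le n^{-1/2}/2$. Its mass is at
least $c/(n\sqrt p)$ for an absolute constant $c>0$. As $p\to\infty$, this
rules out \eqref{eq:upper} with any positive constant independent of $p$.

\end{document}
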